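\documentclass[preprint,3p]{elsarticle}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A short proof of local null controllability for a class of shear-thickening incompressible fluids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Ladyzhenskaya's fluid model, with viscosity $\nu_0+\nu_1|\nabla y|^r$ and $\nu_0,\nu_1>0$, in a smooth bounded domain of dimension $N\in\{2,3\}$. The walls are no-slip and the control acts on an open subset. Carvalho, L\'imaco, Menezes and Thamsten proved local null controllability for $r\in\{1,2\}\cup[3,\infty[$ and compatible initial data that are small in $H^5$. We give a short proof, at the level of weak solutions, which covers every $r>N/2-1$ and data that are small only in $L^2$. It applies Xiang's frequency Lyapunov method and rests on the spectral inequality of Chaves-Silva and Lebeau for the Stokes operator. The power-law term is handled by one pointwise inequality, so no higher regularity of the flow is needed. For the same exponents, every finite-energy state can be brought to rest in a sufficiently large time that does not depend on the state.
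\end{abstract}

\begin{keyword}
Null controllability, shear-dependent viscosity, spectral inequality, feedback control.
\MSC[2010] 35K55, 76D55, 93B05, 93D15.
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Throughout, $\Omega\subset\mathbb{R}^N$ is a bounded connected open set with smooth boundary, $N\in\{2,3\}$, and $\omega$ is a non-empty open subset of $\Omega$. For $T>0$, put $Q:=\left]0,T\right[\times\Omega$ and $\Sigma:=[0,T]\times\partial\Omega$. The velocity $y$ and the pressure $p$ of a fluid driven by a control $v$ obey
\begin{equation}\label{Model}
\begin{cases}
y_t+(y\cdot\nabla)y-\nabla\cdot\big[(\nu_0+\nu_1|\nabla y|^r)\nabla y\big]+\nabla p=\chi_\omega v & \text{in } Q,\\
\nabla\cdot y=0 & \text{in } Q,\\
y=0 & \text{on } \Sigma,\\
y(0)=y_0 & \text{in } \Omega.
\end{cases}
\end{equation}
Here $\nu_0,\nu_1,r$ are positive constants, $\chi_\omega$ is the indicator function of $\omega$, and matrices carry the Euclidean product $X:Y$ and norm $|X|$.

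The system goes back to Ladyzhenskaya \cite{Lad} and Lions \cite{Lions}. With $q:=r+2$ and $n$ the outer normal, its natural spaces are
\begin{gather*}
H:=\{y\in L^2(\Omega)^N:\ \nabla\cdot y=0,\ y\cdot n|_{\partial\Omega}=0\},\\
V:=\{y\in H^1_0(\Omega)^N:\ \nabla\cdot y=0\},\qquad V_q:=V\cap W^{1,q}(\Omega)^N.
\end{gather*}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and $b(y,z,\varphi):=\int_\Omega (y\cdot\nabla)z\cdot\varphi\,dx$. The Cauchy problem is solved in \cite[Chapitre 2, Th\'eor\`emes 5.1--5.2 and Remarque 5.4]{Lions}.

\begin{theorem}[Ladyzhenskaya, Lions]\label{thm:WP}
Let $r>N/2-1$, $y_0\in H$ and $f\in L^2(Q)^N$. There is exactly one $y\in L^q(0,T;V_q)\cap L^\infty(0,T;H)$ with $y(0)=y_0$ such that, in the sense of distributions on $\left]0,T\right[$,
\begin{equation}\label{Weak}
\langle y_t,\varphi\rangle+\nu_0(\nabla y,\nabla\varphi)+\nu_1\int_\Omega|\nabla y|^r\nabla y:\nabla\varphi\,dx+b(y,y,\varphi)=(f,\varphi)\quad\text{for all }\varphi\in V_q.
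\end{equation}
\end{theorem}

We call $y$ the \emph{solution with datum $y_0$ and force $f$}. The velocity field of \eqref{Model} is the solution with force $\chi_\omega v$. The pressure is recovered from de Rham's theorem and plays no role below.

For the Navier--Stokes equations ($\nu_1=0$), local null controllability follows from global Carleman estimates; see \cite{FGIP}. Viscosities that depend nonlocally on the gradient are treated in \cite{FLM,GT}, and parabolic equations with gradient-dependent diffusion in \cite{CL,FLTM}. System \eqref{Model} itself was studied by Carvalho, L\'imaco, Menezes and Thamsten \cite{CLMT}, who use the following notion, with $A$ the Stokes operator.

\begin{definition}\label{def:LNC}
System \eqref{Model} is locally null-controllable at time $T$ if some $\eta>0$ has this property: whenever $y_0\in H^5(\Omega)^N\cap V$, $Ay_0,A^2y_0\in H^1_0(\Omega)^N$ and $\|y_0\|_{H^5(\Omega)^N}<\eta$, there is $v\in L^2(\left]0,T\right[\times\omega)^N$ whose velocity field satisfies $y(T)=0$.
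\end{definition}

Their main result \cite[Theorem 2]{CLMT} is that this holds for every $T>0$ when $r\in\{1,2\}$ or $r\geqslant3$. Their proof, the only earlier one we know of, treats the power-law term as a source in the Stokes system. Since that term is of top order, they bootstrap the regularity of a linear control, prove a chain of high-order weighted estimates, check that the nonlinearity is differentiable in the resulting spaces, and apply an inversion theorem. We prove the following stronger statement without any of these steps.

\begin{theorem}\label{MainThm}
Let $r>N/2-1$. There is $C_0=C_0(\Omega,\omega,\nu_0,\nu_1,r)>0$ such that, for every $T>0$ and every $y_0\in H$ with $\|y_0\|\leqslant e^{-C_0(1+1/T)}$, there is a control $v$ with
$$
\|v\|_{L^\infty(0,T;L^2(\omega)^N)}\leqslant e^{C_0(1+1/T)}\|y_0\|
$$
for which the velocity field of \eqref{Model} satisfies $y(T)=0$. In particular, if $r\in\{1,2\}$ or $r\geqslant 3$, then \eqref{Model} is locally null-controllable at every time $T>0$.
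\end{theorem}

\begin{corollary}\label{cor:global}
Let $r>N/2-1$. There is $T_*=T_*(\Omega,\omega,\nu_0,\nu_1,r)$ such that, for all $T\geqslant T_*$ and all $y_0\in H$, some $v\in L^\infty(0,T;L^2(\omega)^N)$ gives $y(T)=0$.
\end{corollary}

\begin{remark}
The remaining exponents, data in $H$, and global controllability in large time are left open in \cite[Section 5.3]{CLMT}. The results above settle these questions in the range $r>N/2-1$. That paper also obtains higher regularity of its controlled trajectories and a convergent quasi-Newton scheme. These are separate from its main theorem, and we do not reprove them.
\end{remark}

Our control is a multiple of $-P_\lambda y$, where $P_\lambda$ projects onto the Stokes modes with eigenvalue at most $\lambda$. We test the equation with $y+\mu P_\lambda y$ for a large $\mu$, obtain decay at a rate proportional to $\lambda$, and let $\lambda$ grow as $t\uparrow T$. The feedback, the corresponding Lyapunov function and their use for null controllability are due to Xiang, who treated the heat equation \cite{XiangHeat} and the two-dimensional Navier--Stokes equations \cite{XiangNS}. The same function is used in \cite{CGPP} for Stokes and Navier--Stokes systems with disturbances. Switching between increasingly strong feedbacks comes from Coron and Nguyen \cite{CN}, and time iteration in frequency from Lebeau and Robbiano \cite{LR}; see \cite{Marbach} for a survey of time iterations.

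What we add is the observation that this method tolerates the quasilinear term, because
\begin{equation}\label{Key}
|X|^rX:(X+Y)\;\geqslant\;|X|^{r+1}\big(|X|-|Y|\big)\;\geqslant\;-|Y|^{r+2}\qquad\text{for all }X,Y\in\mathbb{R}^{N\times N}.
\end{equation}
(For the second inequality, distinguish $|X|\geqslant|Y|$ from $|X|<|Y|$.) With $X=\nabla y$ and $Y=\mu\nabla P_\lambda y$, the right-hand side is superquadratic and involves only finitely many modes. It is therefore controlled by $\|y\|$ alone.

Besides Theorem \ref{thm:WP} and textbook facts, we quote only the spectral inequality of Chaves-Silva and Lebeau \cite{CSL}. It concerns eigenfunctions of the linear Stokes operator, and it replaces the Carleman inequality for the Stokes system that is quoted in \cite{CLMT}.

Below, $C$ denotes constants depending only on $\Omega,\omega,\nu_0,\nu_1,r$. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, and $(\cdot,\cdot)_\omega$, $\|\cdot\|_\omega$ for the product and norm of $L^2(\omega)$. We set $q':=q/(q-1)$ and always assume $r>N/2-1$, that is, $2q-N>2$.

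The paper is organized as follows.
\begin{itemize}
\item Section \ref{sec:loop} shows that the system with a fixed feedback has a solution, which decays rapidly when the datum is small.
\item Section \ref{sec:null} deduces Theorem \ref{MainThm} and Corollary \ref{cor:global}.
\item Section \ref{sec:comments} discusses the scope of the argument.
\end{itemize}

\section{Study of the closed-loop problem}\label{sec:loop}

\subsection{Some known results}

For $y,z,\varphi\in V$ we have $b(y,z,\varphi)=-b(y,\varphi,z)$, and hence $b(y,z,z)=0$. The inequalities of H\"older and Gagliardo--Nirenberg give
\begin{equation}\label{Trilinear}
|b(w,\varphi,w)|\leqslant\|\nabla\varphi\|_q\|w\|_{2q'}^2\leqslant C\|\nabla\varphi\|_q\|w\|^{2-N/q}\|\nabla w\|^{N/q}\qquad(w\in V,\ \varphi\in V_q).
\end{equation}
Since $Nq'/q<2$, it follows from \eqref{Weak} and \eqref{Trilinear} that every solution has $y_t\in L^{q'}(0,T;V_q')$. Thus \eqref{Weak} holds in $V_q'$ for almost every $t$. By the usual chain rule \cite[Lemma 7.3]{Roubicek}, $y\in C([0,T];H)$ and $\|y\|^2$ is absolutely continuous, with derivative $2\langle y_t,y\rangle$. In particular,
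\begin{equation}\label{Energy}
\frac12\frac{d}{dt}\|y\|^2+\nu_0\|\nabla y\|^2+\nu_1\|\nabla y\|_q^q=(f,y).
\end{equation}

Let $(e_j)$ be an orthonormal basis of $H$ made of eigenfunctions of $A$, with eigenvalues $0<\kappa_j\to\infty$. The $e_j$ belong to $V\cap C^\infty(\overline\Omega)^N\subset V_q$, and
\begin{equation}\label{Parseval}
(\nabla y,\nabla z)=\sum_j\kappa_j(y,e_j)(z,e_j)\qquad(y,z\in V).
\end{equation}
Let $P_\lambda$ be the orthogonal projection of $H$ onto $H_\lambda:=\operatorname{span}\{e_j:\kappa_j\leqslant\lambda\}$.

\begin{proposition}[{\cite[Theorem 3.1]{CSL}}]\label{prop:spectral}
There is $C=C(\Omega,\omega)$ such that $\|u\|^2\leqslant Ce^{C\sqrt\lambda}\|u\|_\omega^2$ for all $\lambda>0$ and all $u\in H_\lambda$.
\end{proposition}

Sobolev's embedding and the regularity of the stationary Stokes problem \cite[Chapter I, Proposition 2.2]{Temam} give, for $u\in H_\lambda$,
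$$
\|\nabla u\|_\infty\leqslant C\|u\|_{H^4(\Omega)^N}\leqslant C\|A^2u\|\leqslant C\lambda^2\|u\|.
$$
We may therefore fix $K=K(\Omega,\omega)\geqslant1$ such that, for all $\lambda\geqslant1$ and $u\in H_\lambda$,
\begin{equation}\label{LowModes}
3\|u\|^2\leqslant\mu\|u\|_\omega^2\quad\text{and}\quad\|\nabla u\|_\infty\leqslant\mu\|u\|,\qquad\text{where }\mu:=e^{K\sqrt\lambda}.
\end{equation}
Note that $\mu\geqslant\max\{2,\lambda\}$. Our feedback law is
\begin{equation}\label{Feedback}
v=-\nu_0\lambda\mu\,P_\lambda y.
\end{equation}

\subsection{Existence of the closed-loop flow}

This step is a routine Picard iteration.

\begin{lemma}\label{lem:exist}
For all $\lambda\geqslant1$, $\tau>0$ and $y_0\in H$, there is a solution $y$ on $[0,\tau]$ with datum $y_0$ and force $\chi_\omega v$, where $v$ is given by \eqref{Feedback}.
\end{lemma}

\begin{proof}
Put $\beta:=\nu_0\lambda\mu$, and let $\mathcal{X}$ be the closed set of all $z\in C([0,\tau];H)$ with $\|z(t)\|\leqslant e^{\beta t}\|y_0\|$ on $[0,\tau]$. For $z\in\mathcal{X}$, let $y=\Phi(z)$ be the solution with datum $y_0$ and force $f=-\beta\chi_\omega P_\lambda z$. By \eqref{Energy},
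\begin{equation}\label{Apriori}
\|y(t)\|^2+2\nu_1\int_0^t\|\nabla y\|_q^q\,ds\leqslant\Big(\|y_0\|+\int_0^t\|f\|\,ds\Big)^2\leqslant e^{2\beta t}\|y_0\|^2,
\end{equation}
so $\Phi$ maps $\mathcal{X}$ into itself.

Let $\tilde y=\Phi(\tilde z)$ and $w:=y-\tilde y$. Test the difference of the two equations with $w$. Using the monotonicity of $X\mapsto|X|^rX$, then \eqref{Trilinear} and Young's inequality, we find
\begin{align*}
\frac12\frac{d}{dt}\|w\|^2&\leqslant-\nu_0\|\nabla w\|^2+|b(w,y,w)|+\beta\|z-\tilde z\|\|w\|\\
&\leqslant C\|\nabla y\|_q^{2q/(2q-N)}\|w\|^2+\beta\|z-\tilde z\|\|w\|.
\end{align*}
As $2q/(2q-N)<q$, Gronwall's lemma and \eqref{Apriori} give $\|w(t)\|\leqslant L\int_0^t\|z-\tilde z\|\,ds$, with $L$ independent of $z,\tilde z\in\mathcal{X}$. Hence $\Phi^k$ has Lipschitz constant at most $(L\tau)^k/k!$, which is less than $1$ for large $k$. So $\Phi$ has a fixed point.
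\end{proof}

\subsection{A weighted energy estimate}

Fix $m\geqslant3+4/r$, depending only on $\Omega,\nu_0,\nu_1,r$, so large that
\begin{equation}\label{ChoiceOfm}
\nu_1|\Omega|\,\mu^{4-r(m-3)}+\mu^{3-m}\leqslant\frac{\nu_0}{4}\qquad\text{for all }\mu\geqslant2.
\end{equation}
Both exponents are nonpositive, so it is enough to arrange this for $\mu=2$.

\begin{lemma}\label{lem:decay}
Let $\lambda\geqslant1$, $\mu=e^{K\sqrt\lambda}$ and $\|y_0\|\leqslant\mu^{-m}$. Then the solution in Lemma \ref{lem:exist} satisfies
$$
\|y(t)\|\leqslant\mu\,e^{-\nu_0\lambda t/4}\|y_0\|\qquad(0\leqslant t\leqslant\tau).
$$
\end{lemma}

\begin{proof}
Set $u:=P_\lambda y$ and
$$
E:=\|y\|^2+\mu\|u\|^2.
$$
Each coefficient $(y,e_j)$ is absolutely continuous, with derivative $\langle y_t,e_j\rangle$. Hence $E$ is absolutely continuous and $E'=2\langle y_t,y+\mu u\rangle$. Taking $\varphi=y+\mu u$ in \eqref{Weak} gives, for almost every $t$,
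$$
\tfrac12E'+I_1+I_2+I_3=0,
$$
where
\begin{align*}
I_1&:=\nu_0(\nabla y,\nabla y+\mu\nabla u)+\nu_0\lambda\,(\mu u,y+\mu u)_\omega,\\
I_2&:=\nu_1\int_\Omega|\nabla y|^r\nabla y:(\nabla y+\mu\nabla u)\,dx,\\
I_3&:=b(y,y,y+\mu u)=-\mu\,b(y,u,y).
\end{align*}

\emph{The linear terms.} By \eqref{Parseval},
$$
(\nabla y,\nabla y+\mu\nabla u)\geqslant\|\nabla y\|^2\geqslant\lambda\big(\|y\|^2-\|u\|^2\big).
$$
By Young's inequality and \eqref{LowModes},
$$
(\mu u,y+\mu u)_\omega\geqslant\tfrac12\mu^2\|u\|_\omega^2-\tfrac12\|y\|^2\geqslant\tfrac32\mu\|u\|^2-\tfrac12\|y\|^2.
$$
Since $\mu\geqslant1$, we obtain
$$
I_1\geqslant\nu_0\lambda\Big[\tfrac12\|y\|^2+\big(\tfrac32\mu-1\big)\|u\|^2\Big]\geqslant\tfrac12\nu_0\lambda E.
$$

\emph{The nonlinear terms.} By \eqref{LowModes}, $\|\mu\nabla u\|_\infty\leqslant\mu^2E^{1/2}$. Applying \eqref{Key} with $X=\nabla y$ and $Y=\mu\nabla u$ to $I_2$, and H\"older's inequality to $I_3$, we get
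$$
I_2\geqslant-\nu_1|\Omega|\big(\mu^2E^{1/2}\big)^{r+2},\qquad I_3\geqslant-\mu^2E^{3/2}.
$$

\emph{Conclusion.} Altogether,
$$
E'\leqslant-\nu_0\lambda E+2\Big(\nu_1|\Omega|\,\mu^{2r+4}E^{r/2}+\mu^2E^{1/2}\Big)E.
$$
As long as $E^{1/2}\leqslant\mu^{1-m}$, the parenthesis is at most $\nu_0/4$ by \eqref{ChoiceOfm}, and so $E'\leqslant-\frac12\nu_0\lambda E$. Since $1+\mu<\mu^2$, we have $E(0)\leqslant(1+\mu)\|y_0\|^2<\mu^{2-2m}$. The function $E$ cannot increase before it reaches the value $\mu^{2-2m}$, so it never reaches it. Therefore, on all of $[0,\tau]$,
\[
\|y(t)\|^2\leqslant E(t)\leqslant e^{-\nu_0\lambda t/2}E(0)\leqslant\mu^2e^{-\nu_0\lambda t/2}\|y_0\|^2.\qedhere
\]
\end{proof}

\section{Null controllability of the nonlinear system}\label{sec:null}

\subsection{Proof of Theorem \ref{MainThm}}

For $k\geqslant0$, set
$$
t_k:=T(1-2^{-k}),\qquad\sqrt{\lambda_k}:=2^k\Big(1+\frac{8(m+1)K}{\nu_0T}\Big),\qquad\mu_k:=e^{K\sqrt{\lambda_k}}.
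$$
Then $\nu_0\lambda_k(t_{k+1}-t_k)/4=\nu_0T\sqrt{\lambda_0}\sqrt{\lambda_k}/8\geqslant(m+1)K\sqrt{\lambda_k}$. Hence
\begin{equation}\label{Dyadic}
\mu_{k+1}=\mu_k^2\qquad\text{and}\qquad\mu_k\,e^{-\nu_0\lambda_k(t_{k+1}-t_k)/4}\leqslant\mu_k^{-m}.
\end{equation}

Let $\|y_0\|\leqslant\mu_0^{-m}$. We use Lemma \ref{lem:exist} to define $y$ and $v$ successively on the intervals $[t_k,t_{k+1}]$, starting from $y(t_k)$ and taking
$$
v=-\nu_0\lambda_k\mu_kP_{\lambda_k}y\qquad\text{on }[t_k,t_{k+1}[\,.
$$
We claim that
\begin{equation}\label{Induction}
\mu_k^m\|y(t_k)\|\leqslant\mu_0^m\|y_0\|\leqslant1\qquad\text{for all }k\geqslant0.
\end{equation}
This is true for $k=0$. If it holds for $k$, then Lemma \ref{lem:decay} applies on $[t_k,t_{k+1}]$, and \eqref{Dyadic} gives
$$
\mu_{k+1}^m\|y(t_{k+1})\|\leqslant\mu_k^{2m}\mu_k^{-m}\|y(t_k)\|=\mu_k^m\|y(t_k)\|.
$$
This proves \eqref{Induction}. In particular, $y(t_k)\to0$ in $H$.

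For $t\in[t_k,t_{k+1}[$, Lemma \ref{lem:decay} and the inequalities $\lambda_k\leqslant\mu_k$ and $m\geqslant3$ give
$$
\|v(t)\|_\omega\leqslant\nu_0\lambda_k\mu_k^2\|y(t_k)\|\leqslant\nu_0\mu_k^m\|y(t_k)\|\leqslant\nu_0\mu_0^m\|y_0\|.
$$
So $v\in L^\infty(0,T;L^2(\omega)^N)$. Now regard $v$ as a given control, and let $\tilde y\in C([0,T];H)$ be its velocity field on the whole of $[0,T]$. By uniqueness, $\tilde y=y$ on each $[t_k,t_{k+1}]$ in turn. Thus
$$
\tilde y(T)=\lim_{k\to\infty}y(t_k)=0.
$$

By the definition of $\mu_0$, there is $C_0$ independent of $T$ with $\max\{1,\nu_0\}\,\mu_0^m\leqslant e^{C_0(1+1/T)}$. This proves the first assertion. For the second, every $r\geqslant1$ exceeds $N/2-1$, and $\|y_0\|\leqslant\|y_0\|_{H^5(\Omega)^N}$. Hence Definition \ref{def:LNC} holds with $\eta=e^{-C_0(1+1/T)}$. \qed

\subsection{Proof of Corollary \ref{cor:global}}

By the inequalities of Poincar\'e and H\"older, $\nu_1\|\nabla y\|_q^q\geqslant c\|y\|^{r+2}$ on $V_q$, with $c=c(\Omega,\nu_1,r)>0$. While $v=0$ and $y\neq0$, identity \eqref{Energy} gives $\frac{d}{dt}\|y\|^{-r}\geqslant cr$. The uncontrolled flow therefore satisfies
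$$
\|y(t)\|\leqslant(crt)^{-1/r}\qquad(t>0),
$$
whatever the datum $y_0\in H$. Put $T_*:=1+e^{2rC_0}/(cr)$. For $T\geqslant T_*$, take $v=0$ on $[0,T-1]$, so that $\|y(T-1)\|\leqslant e^{-2C_0}$. Then apply Theorem \ref{MainThm} on the interval $[T-1,T]$. \qed

\section{Comments and perspectives}\label{sec:comments}

\subsection{On the constitutive law}

The stress is never differentiated in the proof, which is why the exponents $1$, $2$ and $3$ play no special role. Lemma \ref{lem:decay} uses the nonlinear part $S(X)=\nu_1|X|^rX$ of the stress only through the bound $S(X):(X+Y)\geqslant-C|Y|^{r+2}$. By Young's inequality, such a bound holds for every $S$ with $S(X):X\geqslant c_1|X|^{r+2}$ and $|S(X)|\leqslant c_2|X|^{r+1}$, where $c_1,c_2>0$. Monotonicity is used only for the Cauchy problem, in Theorem \ref{thm:WP} and Lemma \ref{lem:exist}.

\subsection{On questions not covered here}

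\textbf{Small exponents in dimension three.} Theorem \ref{MainThm} covers all $r>0$ if $N=2$, and all $r>1/2$ if $N=3$. The computation in Lemma \ref{lem:decay} needs only $r>0$. The restriction comes from existence, uniqueness and the energy identity for weak solutions. We make no claim for $N=3$ and $0<r\leqslant1/2$.

\textbf{Controllability to trajectories.} The error term in \eqref{Key} is superquadratic because the target is the state of rest. Around a non-zero trajectory, the power-law term contributes to the linearized operator, and Proposition \ref{prop:spectral} does not apply to that operator. This question, raised in \cite{CLMT}, is not answered by our argument.

\end{document}
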